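\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cov}{\mathcal{N}_{\mathcal{X}}}

\title{Sample Complexity of Variance-Bonus Planning:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policymaker who learns from real interventions needs a bound on the number of poor decisions made along the way. Zou et al.\ (2021) state such a bound for Variance-Bonus Monte Carlo Tree Search (VB-MCTS), which plans in the mean of a Gaussian Process (GP) and rewards predictive variance. We show that their theorem is false as stated: on a deterministic problem with three actions, the algorithm can miss the best action forever. We then give a short proof of a corrected theorem. The transition function is assumed to have bounded norm in the Hilbert space of the kernel, and the bonus weight is raised to order $1/\epsilon$, which is necessary. For a finite horizon and Lipschitz features, this recovers the claimed rate in $\epsilon$ with probability one, with problem-dependent constants. The proof needs only a rank-one update formula, telescoping, and a count of visits to the cells of a cover.
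\end{abstract}

\section{Introduction}

Choosing how widely to distribute bed nets and to spray insecticide is a sequential decision problem in which one trial takes years. Zou et al.~\cite{zou} designed VB-MCTS for this setting. It fits a GP to the observed transitions, adds a multiple of the predictive variance to the reward, and plans in the resulting model. Their Theorem~1 asserts a PAC-MDP guarantee, that is, a high-probability bound on the number of steps at which the learner is more than $4\epsilon$ from optimal.

Their proof sketch combines an external bound on GP regularization error, a concentration lemma~\cite{grande}, and a general PAC-MDP theorem~\cite{strehl}. Its optimism step bounds the prediction error by a multiple of the \emph{variance}. The error can, however, be as large as the \emph{standard deviation}, and this gap makes the theorem false. Hence we cannot prove the statement as printed. We prove a version with a larger bonus weight and stronger smoothness assumptions. The form of the bonus and the update of the model after every step are unchanged.

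This paper contributes the following. \textbf{(1)} Theorem~\ref{th:main} is an explicit mistake bound, proved without a general PAC-MDP theorem, a concentration inequality, or an information-gain estimate. \textbf{(2)} Corollary~\ref{cor:rate} recovers the claimed dependence on $\epsilon$ and the covering number. Its constant may be exponential in the horizon. \textbf{(3)} Theorem~\ref{th:counter} refutes the original statement and shows that the order of our bonus weight cannot be reduced.

\section{Related Work}

Variance-based rewards for planning in a mean model were studied by Sorg et al.~\cite{sorg}. Kolter and Ng~\cite{kolter} showed that, in stochastic finite MDPs, a bonus decaying faster than $n^{-1/2}$ in the visit count $n$ can prevent convergence to a near-optimal policy. Our counterexample is a deterministic relative of theirs, in which the learner is misled by interpolation rather than by unlucky samples. Covering-number guarantees for continuous spaces appear in~\cite{pazis,grande}. Regret bounds for transitions in a reproducing kernel Hilbert space (RKHS) appear in~\cite{chowdhury,curi,sukhija}, and we borrow that assumption. The nearest algorithm is that of Sukhija et al.~\cite{sukhija}, which plans in the mean model with a standard-deviation bonus. We know of no proof of the VB-MCTS bound other than the original sketch.

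The argument closest to ours is that of Yang et al.~\cite{yang} for a nearest-neighbor method in deterministic systems. We follow their pattern of optimism, telescoping along the real trajectory, and counting visits to a net. The GP facts that we use are also known, and we prove each of them. The error bound \eqref{eq:error} is classical~\cite{kanagawa}. The bound \eqref{eq:sumerr} follows from an identity of Zhdanov and Kalnishkan~\cite{zhdanov}. Variance bounds in terms of nearby samples, like \eqref{eq:local}, appear in~\cite{grande,lederer,zou}. Trading a standard deviation for a variance by the AM--GM inequality is a standard device.

\section{Proposed Analysis of VB-MCTS}

\subsection{Malaria Control as a Deterministic MDP}

As in~\cite{zou}, transitions are deterministic and the action set $\mathcal{A}$ is finite. States lie in $\mathbb{R}^d$. A known feature map $\phi$ sends state-action pairs into a compact domain $\cX\subset\mathbb{R}^m$ with nonempty interior. Action $a$ in state $s$ leads to $s'=f(\phi(s,a))$ and earns $R(s')$, where $f$ is unknown and $R$ is known and $L_r$-Lipschitz. We write $\cov(\tau)$ for the least number of balls of radius $\tau$ that cover $\cX$.

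\paragraph{Value}
Episodes have $T$ steps and discount $\gamma\in(0,1]$. Put $H=\sum_{0\le i<T}\gamma^i$. With $j$ steps remaining, the optimal values satisfy
\[
V^*_0=0,\qquad Q^*_j(s,a)=(R+\gamma V^*_{j-1})\big(f(\phi(s,a))\big),\qquad V^*_j(s)=\max_a Q^*_j(s,a).
\]
The malaria task has $T=5$. We also allow $T=\infty$ when $\gamma<1$. In that case $j=j-1=\infty$ throughout, and values are the bounded solutions of their Bellman equations.

\paragraph{Mistake}
The learner starts from a finite set of observed transitions, which in~\cite{zou} is one random episode. Number the subsequent steps $t=1,2,\dots$ across all episodes. Let $j_t$ be the number of steps remaining at time $t$, and let $G_t=\sum_{0\le i<j_t}\gamma^i r_{t+i}$ be the return that the learner actually collects. Step $t$ is a \emph{mistake} if $V^*_{j_t}(s_t)-G_t>4\epsilon$.

\subsection{Model-based Policy Search}

We make the same two idealizations as the proof sketch in~\cite{zou}: the tree search finds an exactly optimal action in the model, and the kernel is fixed with unit prior variance.

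\paragraph{World Model}
After dividing each feature by its length-scale, the kernel is $k(x,x')=e^{-\|x-x'\|^2/2}$. Let $\mathcal{H}$ be its RKHS and $\psi(x)=k(x,\cdot)$. Then $\|\psi(x)\|=1$, and $\psi$ is $1$-Lipschitz because $2-2k(x,x')\le\|x-x'\|^2$.

Consider the $n$ samples available before step $t$. Let the columns of $\bm{y}\in\mathbb{R}^{d\times n}$ be their targets, and let the columns of $\Phi:\mathbb{R}^n\to\mathcal{H}$ be the images of their inputs under $\psi$. With $K=\Phi^*\Phi$, $\bm{k}_*=\Phi^*\psi(x)$ and noise parameter $\omega^2>0$, the GP mean and per-coordinate variance are
\[
\mu_t(x)=\bm{y}(K+\omega^2I)^{-1}\bm{k}_*,\qquad
\sigma_t^2(x)=1-\bm{k}_*^\top(K+\omega^2I)^{-1}\bm{k}_* .
\]

\paragraph{Planning with the Variance Bonus}
For weights $\beta_1,\beta_2\ge0$ and a standard Gaussian vector $\xi\in\mathbb{R}^d$, the bonus is
\[
b(\mu,\sigma)=\beta_1\Var[R(\mu+\sigma\xi)]+\beta_2\sigma^2,\qquad b_t(x)=b(\mu_t(x),\sigma_t(x)).
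\]
With $x=\phi(s,a)$, the planner computes
\[
\tilde V_{t,0}=0,\qquad \tilde Q_{t,j}(s,a)=b_t(x)+(R+\gamma\tilde V_{t,j-1})(\mu_t(x)),\qquad \tilde V_{t,j}(s)=\max_a\tilde Q_{t,j}(s,a).
\]
It plays an action $a_t$ maximizing $\tilde Q_{t,j_t}(s_t,\cdot)$. The input $x_t=\phi(s_t,a_t)$ and target $f(x_t)$ then join the data.

\subsection{Sample Complexity}

Theorem~1 of~\cite{zou} assumes targets in $[0,V_m]$ and Lipschitz constants $L_r,L_q$ for the reward and the action value. It sets $\beta_1=L_r/(2\omega^2)$ and $\beta_2=L_q/(2\omega^2)$, and claims that with probability at least $1-2\delta$ the number of mistakes is
\begin{equation}\label{eq:claim}
O\!\left(\frac{V_m^3\,\cov(\tau_0)}{\epsilon^3(1-\gamma)^3}\,\log\frac{2\cov(\tau_0)}{\delta}\,\log\frac1\delta\,\log\frac{1}{\epsilon(1-\gamma)}\right).
\end{equation}
Here we read the printed symbols $L_p$ and $\sigma_n^2$ as $L_q$ and $\omega^2$, following the optimism step of the sketch. The radius $\tau_0$ is at most a constant times a prediction accuracy $\epsilon_1$ that is left unspecified. When comparing rates we take $\epsilon_1=O(\epsilon)$. Section~\ref{sec:counter} refutes this claim, and the following theorem replaces it.

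\begin{theorem}\label{th:main}
Suppose that the coordinates of $f$ lie in $\mathcal{H}$, with $\sum_i\|f_i\|_{\mathcal{H}}^2\le B^2$ and $B>0$. Suppose that all $Q^*_j(\cdot,a)$ are $L_q$-Lipschitz and all $\tilde Q_{t,j}(\cdot,a)$ are $\tilde L_q$-Lipschitz. Put $L=L_r+\gamma L_q$ and $\tilde L=L_r+\gamma\tilde L_q$. If $\beta_1\ge0$ and $\beta_2\ge L^2B^2H/(4\epsilon)>0$, then every run of VB-MCTS makes at most
\begin{equation}\label{eq:bound}
(1+\omega^2)\Big(\frac{\tilde LBH}{2\epsilon}\Big)^2+M\big(1+\omega^2\log(1+4\omega^2M)\big)\,\cov\Big(\frac1{\sqrt{8M}}\Big)
\end{equation}
mistakes, where
\[
\bar\beta=\beta_2+\beta_1L_r^2(d+2B\sqrt d),\qquad \kappa=\bar\beta+\frac{H(\bar\beta+\tilde LB)}{\omega^2},\qquad M=\frac{\kappa H}{\epsilon}.
\]
\end{theorem}

\begin{proof}
Write $\eta=\epsilon/H$, $u_t=\sigma_t^2(x_t)$ and $e_t=\|f(x_t)-\mu_t(x_t)\|$. The functions $R+\gamma V_j^*$ and $R+\gamma\tilde V_{t,j}$ are Lipschitz with constants $L$ and $\tilde L$. Define $F:\mathcal{H}\to\mathbb{R}^d$ by $Fw=(\langle f_i,w\rangle)_i$, so that $\|F\|\le B$, $f=F\psi$ and $\bm{y}=F\Phi$. The operator
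\[
C_t=I-\Phi(K+\omega^2I)^{-1}\Phi^*=(I+\omega^{-2}\Phi\Phi^*)^{-1}
\]
satisfies $0\preceq C_t\preceq I$, and the GP formulas become
\begin{equation}\label{eq:op}
f(x)-\mu_t(x)=FC_t\psi(x),\qquad \sigma_t^2(x)=\langle\psi(x),C_t\psi(x)\rangle .
\end{equation}

\paragraph{Optimism}
Since $C_t^2\preceq C_t$, \eqref{eq:op} gives
\begin{equation}\label{eq:error}
\|f(x)-\mu_t(x)\|\le B\sigma_t(x).
\end{equation}
Replacing $f(x)$ by $\mu_t(x)$ therefore lowers $R+\gamma V^*_{j-1}$ by at most
\[
LB\sigma_t(x)\le\eta+\frac{L^2B^2}{4\eta}\sigma_t^2(x)\le\eta+b_t(x).
\]
Comparing the two Bellman equations gives $\sup(V^*_j-\tilde V_{t,j})\le\eta+\gamma\sup(V^*_{j-1}-\tilde V_{t,j-1})$. Iterating,
\begin{equation}\label{eq:opt}
V^*_j\le\tilde V_{t,j}+\epsilon .
\end{equation}

\paragraph{Accuracy}
We compare the planned value with the collected return. First, for $\sigma,\sigma'\in[0,1]$,
\begin{equation}\label{eq:bonus}
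|b(\mu,\sigma)-b(\mu',\sigma')|\le\bar\beta\max\big\{\|\mu-\mu'\|/B,\ |\sigma^2-\sigma'^2|\big\}.
\end{equation}
Indeed, standard deviation is a seminorm dominated by the $L^2$ norm. So the standard deviations of $R(\mu+\sigma\xi)$ and $R(\mu'+\sigma'\xi)$ have sum at most $L_r\sqrt d(\sigma+\sigma')$ and differ by at most $L_r(\|\mu-\mu'\|+\sqrt d\,|\sigma-\sigma'|)$. Multiplying these two bounds gives \eqref{eq:bonus}. Taking $\mu'=\mu$ and $\sigma'=0$ shows that $b_t(x_t)\le\bar\beta u_t$.

Next, one more sample changes $C_t$ according to the Sherman--Morrison formula,
\begin{equation}\label{eq:rankone}
C_t-C_{t+1}=\frac{w_tw_t^*}{\omega^2+u_t},\qquad w_t=C_t\psi(x_t).
\end{equation}
As $\|w_t\|^2\le u_t$, this difference has norm at most $u_t/\omega^2$. By \eqref{eq:op} and \eqref{eq:bonus}, the update moves the mean by at most $Bu_t/\omega^2$ and the bonus by at most $\bar\beta u_t/\omega^2$ at every $x$. The same Bellman comparison as before yields
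\[
\tilde V_{t,j}\le\tilde V_{t+1,j}+H(\bar\beta+\tilde LB)u_t/\omega^2 .
\]
Hence, for $j=j_t$,
\begin{align*}
\tilde V_{t,j}(s_t)&=b_t(x_t)+(R+\gamma\tilde V_{t,j-1})(\mu_t(x_t))\\
&\le\bar\beta u_t+\tilde Le_t+r_t+\gamma\tilde V_{t,j-1}(f(x_t))\\
&\le\kappa u_t+\tilde Le_t+r_t+\gamma\tilde V_{t+1,j-1}(f(x_t)).
\end{align*}
Put $z_t=\tilde L^2e_t^2/(4\eta)+\max\{\kappa u_t-\eta,0\}$, so that $\kappa u_t+\tilde Le_t\le2\eta+z_t$. Unroll the last display to the end of the episode. If $T=\infty$, the remainder tends to zero because the values are uniformly bounded. Together with \eqref{eq:opt}, this gives
\begin{equation}\label{eq:loss}
V^*_{j_t}(s_t)-G_t\le3\epsilon+\sum_{0\le i<j_t}\gamma^iz_{t+i}.
\end{equation}

\paragraph{Learning complexity}
At a mistake, the sum in \eqref{eq:loss} exceeds $\epsilon$. Each $z_t$ appears in these sums with total weight at most $H$. The number of mistakes is therefore at most $\eta^{-1}\sum_tz_t$, and it remains to sum the two parts of $z_t$.

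\textbf{(a)} By \eqref{eq:op} and \eqref{eq:rankone}, $e_t^2=\sum_i\langle f_i,w_t\rangle^2=(\omega^2+u_t)\sum_i\langle f_i,(C_t-C_{t+1})f_i\rangle$. Using $u_t\le1$ and telescoping,
\begin{equation}\label{eq:sumerr}
\sum_te_t^2\le(1+\omega^2)B^2 .
\end{equation}

\textbf{(b)} Let $\tau=1/\sqrt{8M}$, and partition $\cX$ into at most $\cov(\tau)$ cells of diameter at most $2\tau$. Completing the square shows that $\sigma_t^2(x)=\min_{c}\big(\|\psi(x)-\Phi c\|^2+\omega^2\|c\|^2\big)$. If the cell of $x_t$ has had $n\ge1$ earlier visits, let $c$ put weight $1/n$ on each of them and zero elsewhere. This gives
\begin{equation}\label{eq:local}
u_t\le4\tau^2+\frac{\omega^2}{n},\qquad\text{that is,}\qquad \kappa u_t-\eta\le\frac{\kappa\omega^2}{n}-\frac\eta2 .
\end{equation}
The last expression is positive only if $n<2\omega^2M$. Including its first visit, each cell thus contributes at most
\[
\kappa+\sum_{1\le n<2\omega^2M}\frac{\kappa\omega^2}{n}\le\kappa\big(1+\omega^2\log(1+4\omega^2M)\big)
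\]
to $\sum_t\max\{\kappa u_t-\eta,0\}$, where we used $1/n\le\int_{n-1/2}^{n+1/2}dx/x$. Substituting \textbf{(a)} and \textbf{(b)} into $\eta^{-1}\sum_tz_t$ gives \eqref{eq:bound}.
\end{proof}

The constant $\tilde L_q$ may grow with the bonus weights. This is not circular, since the condition on $\beta_2$ involves only $L_q$. For a finite horizon and Lipschitz features, both constants exist automatically, and we can account for this growth.

\begin{corollary}\label{cor:rate}
Let $f$ satisfy the norm bound of Theorem~\ref{th:main}, and let each $\phi(\cdot,a)$ be $L_\phi$-Lipschitz. Suppose that $T<\infty$ or $\gamma BL_\phi<1$. Then, for any $\beta_1=O(1/\epsilon)$ and a suitable $\beta_2=\Theta(1/\epsilon)$, every run of VB-MCTS makes
\[
O\big(\epsilon^{-4}+\epsilon^{-2}\,\cov(\epsilon)\log(1/\epsilon)\big)=O\big(\epsilon^{-3}\,\cov(\epsilon)\big)
\]
mistakes as $\epsilon\to0$ with the problem fixed. In particular, the rate \eqref{eq:claim} holds with probability one.
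\end{corollary}

\begin{proof}
Since $\psi$ is $1$-Lipschitz and has unit norm, $f=F\psi$ and $\mu_t=F(I-C_t)\psi$ are $B$-Lipschitz and $\sigma_t^2$ is $2$-Lipschitz. By \eqref{eq:bonus}, $b_t$ is $2\bar\beta$-Lipschitz. The largest Lipschitz constant $\ell_j$ of the functions $\tilde Q_{t,j}(\cdot,a)$ therefore satisfies $\ell_j\le L_\phi(2\bar\beta+BL_r+\gamma B\ell_{j-1})$, with $\ell_0=0$. The same recursion without $\bar\beta$ holds for $Q^*_j$. With $\Gamma=\sum_{0\le i<T}(\gamma BL_\phi)^i$, we may take
\[
L_q=\Gamma L_\phi BL_r,\qquad \tilde L_q=\Gamma L_\phi(2\bar\beta+BL_r).
\]
For $T=\infty$, these bounds pass to the uniform limit of the finite-horizon values.

Choose $\beta_2=L^2B^2H/(4\epsilon)$. Then $\tilde L$ and $\kappa$ are $O(1/\epsilon)$, and $M=O(\epsilon^{-2})$. In $\mathbb{R}^m$, scaling the radius by a constant changes covering numbers by at most a constant factor. So \eqref{eq:bound} gives the first estimate. The second follows because $\cX$ contains a segment, whence $\cov(\epsilon)=\Omega(1/\epsilon)$. Finally, $\tau_0=O(\epsilon)$ implies $\cov(\epsilon)=O(\cov(\tau_0))$.
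\end{proof}

\section{Counterexample}\label{sec:counter}

This section shows why the original statement has to be changed. It is not used in the proofs above.

\paragraph{Environment}
Fix any $\omega>0$, any $\gamma$ and any finite $T$. For $h,g\in(0,1]$, let
\[
\mathcal{A}=\{-h,0,h\}\subset\cX=[-1,1],\qquad \phi(s,a)=a,\qquad f(\pm h)=1,\quad f(0)=1-g,\qquad R(s)=1-s .
\]
All targets lie in $[0,1]$. The middle action earns $g$ and the outer actions earn $0$. With $\epsilon=g/5$, every step that plays an outer action is a mistake.

\paragraph{Agent}
The bonus is $\beta\sigma_t^2$, where $\beta=\beta_1+\beta_2$. Values do not depend on the state, so the planner maximizes
\[
U(a)=1-\mu_t(a)+\beta\sigma_t^2(a).
\]
A uniformly random initial episode avoids the middle action with probability $(2/3)^T$.

\subsection{Results}

\begin{theorem}\label{th:counter}
Let $h$ be smaller than a suitable absolute constant, and let the data consist of $n\ge1$ samples of outer actions. If $\beta\le1/(2h^2)$ or $n\le\omega^2/h^4$, then VB-MCTS plays an outer action next.
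\end{theorem}

\begin{proof}
It suffices to show that $\Delta=\frac12\big(U(h)+U(-h)\big)-U(0)$ is positive. Let $Y$ be the prior GP and write $Y(\pm h)=Z\pm D$. Then $Z$ and $D$ are independent, with variances $p=(1+e^{-2h^2})/2$ and $q=1-p<p$. Moreover, $Y(0)=cZ+W$, where $W$ is independent of $(Z,D)$ and has variance $v$, with
\[
c=\frac{e^{-h^2/2}}{p}=\frac{e^{h^2/2}}{\cosh (h^2)},\qquad v=1-c^2p=1-\frac1{\cosh (h^2)}.
\]
As $h\to0$, we have $p\to1$, $q\sim h^2$, $c-1\sim h^2/2$ and $v\sim h^4/2$. The data carry no information on $W$. Taking all moments under the posterior from now on,
\begin{equation}\label{eq:gap}
\Delta=(c-1)\,\mathbb{E}Z+\beta S,\qquad S=\Var D-(c^2-1)\Var Z-v .
\end{equation}

Let $n_\pm$ count the samples at $\pm h$, and put $\lambda=n/\omega^2$ and $\nu=(n_+-n_-)/\omega^2$. The posterior precision matrix of $(Z,D)$ is
\[
\begin{pmatrix}A_p&\nu\\ \nu&A_q\end{pmatrix},\qquad A_p=\frac1p+\lambda,\quad A_q=\frac1q+\lambda .
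\]
Since $|\nu|\le\lambda$, its determinant $J$ satisfies $(1+\lambda)/(pq)\le J\le A_pA_q$. All observed targets equal $1$, so the posterior mean is the inverse of this matrix applied to $(\lambda,\nu)^\top$. Thus
\[
\mathbb{E}Z=\frac{A_q\lambda-\nu^2}{J}=1-\frac{A_q}{pJ}\ge\frac{\lambda p}{1+\lambda}>0 .
\]
Also $c^2-1=(q-v)/p$, and $A_p-(c^2-1)A_q\ge A_p-qA_q/p\ge0$. Therefore
\begin{equation}\label{eq:S}
S=\frac{A_p-(c^2-1)A_q}{J}-v\ \ge\ \frac{q}{1+\lambda q}-\frac{q-v}{1+\lambda p}-v=\frac{\lambda}{1+\lambda p}\left(\frac{q(p-q)}{1+\lambda q}-vp\right).
\end{equation}
In particular $S\ge-v\lambda/(1+\lambda)$, so $\Delta\ge\frac{\lambda}{1+\lambda}\big((c-1)p-\beta v\big)$. Because $(c-1)p/v\sim h^{-2}$, this is positive when $\beta\le1/(2h^2)$ and $h$ is small.

For the second case, the last bracket in \eqref{eq:S} is positive when $\lambda<(p-q)/(vp)-1/q$, and this threshold is asymptotic to $2h^{-4}$. So for small $h$ and $\lambda\le h^{-4}$ we have $S>0$, and then $\Delta>0$ for every $\beta\ge0$.
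\end{proof}

\paragraph{The Original Statement Fails}
Take $g=h^2$. The reward and the optimal action values are then $1$-Lipschitz in the state-action pair. So $L_r=L_q=1$ is admissible, and the weights of~\cite{zou} give $\beta=1/\omega^2$. For small $h$, Theorem~\ref{th:counter} applies at every step by induction. With probability $(2/3)^T$, the middle action is never played and \emph{every step is a mistake}. Once $2\delta<(2/3)^T$, this contradicts \eqref{eq:claim}, whatever its hidden constant and whatever $\tau_0>0$.

Other readings of the statement fail too. If $\sigma_n^2$ in the weights means the predictive variance at the queried input, the bonus is constant, which is the case $\beta=0$. If $L_q$ must also be a Lipschitz constant for $\tilde Q$, then $L_q=1$ is still admissible for small $h$. Indeed, $|\mathbb{E}D|=|\nu|/(pJ)$, $|\Cov(Z,D)|=|\nu|/J$ and $\Var D$ are all at most $q$. With \eqref{eq:gap}, this shows that $U$ varies by only $O((1+\beta)h^2)$ over $\mathcal{A}$.

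\paragraph{The Weight Must Have Order $1/\epsilon$}
Keep $g=h^2$. The values of $f$ correspond to $(Z,D,W)=(1,0,1-g-c)$, so their minimum-norm interpolant in $\mathcal{H}$ has squared norm $1/p+(1-g-c)^2/v\to11/2$. For small $h$, the example thus meets the smoothness assumptions of Theorem~\ref{th:main} with $B=3$ and $L=\tilde L=1$. Yet with $\epsilon=h^2/5$, every choice with $\beta_1+\beta_2\le1/(10\epsilon)$ leads to infinitely many mistakes with probability $(2/3)^T$.

\paragraph{The Bound Must Depend on Smoothness}
Take $g=1$ and $\epsilon=1/5$, and let $h\to0$. For any weights, there are at least $\lfloor\omega^2/h^4\rfloor-T$ mistakes with probability at least $(2/3)^T$, while every quantity displayed in \eqref{eq:claim} stays fixed. A valid bound must therefore depend on the smoothness of the problem, as \eqref{eq:bound} does through $B$.

\section{Conclusion and Future Work}

The published sample complexity theorem for VB-MCTS is false. With an RKHS bound on the transitions and a bonus weight of order $1/\epsilon$, an elementary deterministic argument recovers its rate in $\epsilon$ for finite horizons and Lipschitz features. We have not recovered its dependence on $1-\gamma$. The bound \eqref{eq:bound} depends polynomially on $H$ and the Lipschitz constants, but our estimates of those constants can be exponential in $T$. We also leave open whether the RKHS assumption can be weakened to Lipschitz continuity of $f$, and what happens with inexact search or refitted hyper-parameters.

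\end{document}
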